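# Sharp Query Bounds for Reliable Active Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliable active apprenticeship learner moves through an unknown Markov decision process, and in each state must either query a noisy expert or take the optimal action unaided. Hanneke, Yang, Wang, and Song (2025) bounded the number of queries this requires under a Tsybakov-type margin condition, and conjectured that their lower bound is tight up to logarithmic factors. We show that neither of their bounds is tight, and we find the optimal rate. For a policy class $\Pi$ of eluder dimension $\mathfrak e$, horizon $T$, failure probability $\delta$, and margin parameters $(C,\alpha)$, a new reliable algorithm makes
$$O\Big(\big(\mathfrak e\log(|\Pi|/\delta)\big)^{\frac{\alpha}{2-\alpha}}\,(CT)^{\frac{2-2\alpha}{2-\alpha}}\Big)$$
queries. The earlier upper bound is linear in $\mathfrak e$. We prove a lower bound of the same form, capped at $T$, for every nontrivial class, with $\log(1/\delta)$ in place of $\log(|\Pi|/\delta)$. We also construct classes with three actions on which the upper bound is tight up to a constant factor, logarithm included. Analogous results hold under Massart noise, where our upper bound does not depend on the horizon. Finally, we show that the earlier algorithm is suboptimal by a polynomial factor.

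**Keywords:** Apprenticeship Learning, Reliable Learning, Active Learning, Eluder Dimension, Tsybakov Noise, Minimax Rates

## 1. Introduction

Consider a robot that sorts chemical waste. When it is unsure how to handle a container, it calls a technician and does what the technician says. Some containers are hard to judge even for the technician, whose advice on them is little better than a guess. The robot should never make a mistake on its own initiative, so we expect it to keep calling about these hard containers. But it does not know in advance which containers are hard, and noisy advice about them can obscure what it has been told about the easy ones. How many additional calls does this cause?

We study this question in the model of Hanneke, Yang, Wang, and Song (2025), henceforth HYWS. There is a state space $\mathcal S$, an action set $\mathcal A$, and a known finite class $\Pi\subseteq\mathcal A^{\mathcal S}$ containing an unknown optimal policy $\pi^*$. An *environment* $P$ consists of an initial state distribution, a time-invariant transition kernel $P(\cdot|s,a)$, and an oracle with response distributions $P(\cdot|s)$. On round $t=1,\dots,T$ the learner observes a state $s_t$. It either chooses an action $a_t$ itself, or queries the oracle and plays a fresh sample $a_t\sim P(\cdot|s_t)$. The next state is drawn from $P(\cdot|s_t,a_t)$. The learner is *reliable* if, with probability at least $1-\delta$, every action it chooses itself agrees with $\pi^*$. The goal is to be reliable with few queries.

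HYWS solved the noiseless case exactly in terms of the eluder dimension $\mathfrak e$. Their most general query bounds hold under the *mixed margin condition*, a version of Tsybakov noise with exponent $\alpha$. Put $\beta=\frac{2-2\alpha}{2-\alpha}$. The table compares their bounds with ours, omitting the cap at $T$ and factors that depend only on the margin parameters.

| | Upper bound | Lower bound |
|---|---|---|
| HYWS | $\mathfrak e\,\log^{1-\beta}(\lvert\Pi\rvert T/\delta)\,T^\beta$ | $\mathfrak e+T^\beta$ |
| This work, every nontrivial class | $(\mathfrak e\log(\lvert\Pi\rvert/\delta))^{1-\beta}\,T^\beta$ | $(\mathfrak e\log(1/\delta))^{1-\beta}\,T^\beta$ |
| This work, worst-case class | $(\mathfrak e\log(\lvert\Pi\rvert/\delta))^{1-\beta}\,T^\beta$ | $(\mathfrak e\log(\lvert\Pi\rvert/\delta))^{1-\beta}\,T^\beta$ |

Conjecture 18 of HYWS asserts that $\mathfrak e+T^\beta$ is always achievable up to a factor $\mathrm{polylog}(T,|\Pi|,1/\delta)$. The second row disproves this, and gives the correct rate for every nontrivial class to the precision the conjecture asks for.

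Our upper bound comes from an answer to the opening question. For any threshold $\tau$, each round on which the oracle's margin is below $\tau$ costs only a constant number of queries, however large the class is. Beyond that cost, the learner pays what it would pay if all margins were at least $\tau$.

### 1.1. Related Work

Reliable prediction with abstentions was studied by Rivest and Sloan (1988) and El-Yaniv and Wiener (2010), and for adversarial sequences in the KWIK model of Li, Littman, and Walsh (2008). Like HYWS, we follow Cohn, Atlas, and Ladner (1994) in querying whenever the surviving policies disagree. We also use a combinatorial lemma of HYWS (Lemma 12 below). The new part of our algorithm is the rule for eliminating policies.

The closest bounds in form come from selective sampling. Dekel, Gentile, and Sridharan (2012) treat linear models, and Sekhari, Sridharan, Sun, and Wu (2023) treat general regression classes. Both bound the number of queries by the number of small-margin rounds plus a complexity term divided by the squared margin. They assume that the oracle's response probabilities belong to a known, learnable model, so the margin at a state can be estimated, and their complexity terms refer to that model. Here only the most likely response is modeled. The margins are an arbitrary function of the state, and the complexity is that of the policy class. Sriraman, Liu, Hsu, and Block (2026) and Lee, Gil, and Kang (2026) study how many episodes are needed to imitate a corrupted expert, without a reliability requirement.

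Several familiar ideas enter our algorithm. Its update has the linear multiplicative form of Prod (Cesa-Bianchi, Mansour, and Stoltz, 2007), and its analysis uses testing by betting (Ville, 1939; Waudby-Smith and Ramdas, 2024). Giving less weight to influential rounds is a standard device in corruption-robust bandits (He, Zhou, Zhang, and Gu, 2022; Ye, Xiong, Gu, and Zhang, 2023), where the weights come from confidence widths. Our weights instead limit the stake to a running reserve, much as in portfolio insurance (Black and Perold, 1992). The lower bounds use standard change-of-measure and second-moment arguments (see Tsybakov, 2009).

## 2. Summary of Main Results

**Notation:** We assume $2\le|\Pi|<\infty$ and $\delta\in(0,1)$. As in HYWS, $\log x$ means $\log_2\max\{x,2\}$, while $\ln$ is the natural logarithm. For $V\subseteq\Pi$, let $\mathrm{DIS}(V)$ be the set of states at which two members of $V$ differ. Let $Q_t$ be the number of queries in the first $t$ rounds. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise.

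**The Eluder Dimension:** We use the policy version of the eluder dimension (Russo and Van Roy, 2013; Foster, Rakhlin, Simchi-Levi, and Xu, 2021).

**Definition 1** *States $x_1,\dots,x_n$ form an eluder sequence centered at $\pi_0\in\Pi$ if, for each $i$, some witness $\pi_i\in\Pi$ agrees with $\pi_0$ on $x_1,\dots,x_{i-1}$ and differs from it at $x_i$. The greatest length of such a sequence is $\mathfrak e_{\pi_0}$, and $\mathfrak e(\Pi)=\max_{\pi_0\in\Pi}\mathfrak e_{\pi_0}$.*

We abbreviate $\mathfrak e=\mathfrak e_{\pi^*}$. The states of an eluder sequence are distinct, and so are its witnesses. Hence $1\le\mathfrak e\le|\Pi|-1$.

**Preferential Noisy Oracles:** The *gap* at a state $s$ is
$$\gamma(s)=P(\pi^*(s)|s)-\max_{a\ne\pi^*(s)}P(a|s).$$
An environment is *preferential*, with optimal policy $\pi^*$, if all gaps are positive.

**Definition 2** *A learner is reliable for a family of preferential environments if, in each of them, with probability at least $1-\delta$ it plays the optimal action on every unqueried round. The optimal query complexity at $\pi^*$ is the least $q$ such that some reliable learner has $\mathbb P(Q_T\le q)\ge1-\delta$ in every environment of the family with optimal policy $\pi^*$.*

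Our algorithm takes as input a probability distribution $\nu$ on *scales* $j=0,1,2,\dots$. For $\nu_j>0$ put
$$\lambda_j=\frac{2^{-j}}{16},\qquad k_j=\left\lceil\frac1{\lambda_j^2}\ln\frac{6|\Pi|^2}{\delta\nu_j}\right\rceil .$$
For each policy $\sigma\in\Pi$ and each such scale $j$, the algorithm keeps a separate *ledger*, which tests all policies against $\sigma$. A ledger stores a weight $w(\pi)$ and an exposure $\ell(\pi)$ for every $\pi\in\Pi$.

> **Algorithm ReserveApprentice$(\nu)$**
>
> Set $V=\Pi$. In every ledger set $w(\pi)=1/|\Pi|$ and $\ell(\pi)=0$ for all $\pi$. On each round $t$:
>
> 1. If $s_t\notin\mathrm{DIS}(V)$, play the common action of $V$ (any action if $V=\emptyset$) and end the round.
> 2. Otherwise, in each ledger $(\sigma,j)$ compute
> $$A=\{\pi\in\Pi:\pi(s_t)\ne\sigma(s_t)\},\quad M=\sum_{\pi\in A}w(\pi),\quad B=2-\sum_{\pi\in\Pi}w(\pi),\quad p=\min\{1,B/M\}.$$
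> 3. Query the oracle and play its response $a_t$.
> 4. In each ledger $(\sigma,j)$, for each $\pi\in A$, put $X(\pi)=\mathbb 1[a_t=\sigma(s_t)]-\mathbb 1[a_t=\pi(s_t)]$ and update
> $$w(\pi)\leftarrow w(\pi)\big(1+p\lambda_j(3\lambda_j-X(\pi))\big),\qquad \ell(\pi)\leftarrow\ell(\pi)+p .$$
> 5. Remove from $V$ every $\pi$ that has $\ell(\pi)\ge k_j$ in some ledger $(\sigma,j)$.

Ledgers with $k_j>T$ never remove a policy, so only $O(\log T)$ scales need to be stored.

We call $B$ the *reserve*. The choice of $p$ keeps it positive, so every weight stays below $2$. The weight of $\pi^*$ tends to grow exponentially with its exposure, so $\pi^*$ is unlikely to accumulate much exposure. This gives reliability. For the query bound, we show that in the ledgers with $\sigma=\pi^*$, a small-gap round drains little more from the reserve than a large-gap round with $p<1$ restores. This holds no matter how many policies disagree with $\pi^*$ on that round.

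For $\tau\in(0,1]$, let $j(\tau)=\lfloor\log_2(1/\tau)\rfloor$, and let $m_t(\tau)$ be the number of rounds $t'\le t$ with $\gamma(s_{t'})<\tau$.

**Theorem 3** *For every $\nu$, ReserveApprentice$(\nu)$ is reliable for all preferential environments. Moreover, in any such environment, with probability at least $1-2\delta/3$, the policy $\pi^*$ is never removed and*
$$Q_t\;\le\;6\,m_t(\tau)+(\mathfrak e+1)\,k_{j(\tau)}\;=\;6\,m_t(\tau)+O\!\left(\frac{\mathfrak e}{\tau^2}\log\frac{|\Pi|}{\delta\,\nu_{j(\tau)}}\right)$$
*for all $t$ and all $\tau\in(0,1]$ with $\nu_{j(\tau)}>0$.*

We call $\nu_j=\frac1{(j+1)(j+2)}$ the *default* choice. It requires no knowledge of $T$ or of the noise.

**Massart Noise:** An environment satisfies the Massart condition with gap $\Delta\in(0,1]$ if $\gamma(s)\ge\Delta$ for all $s$. Here HYWS proved the bounds $O(\mathfrak e\Delta^{-2}\log(|\Pi|T/\delta))$ and $\Omega(\min\{T,\mathfrak e+\Delta^{-2}\log(1/\delta)\})$.

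**Theorem 4** *There is a choice of $\nu$, depending only on $\Delta$, such that under the Massart condition, with probability at least $1-\delta$, ReserveApprentice makes $O(\mathfrak e\Delta^{-2}\log(|\Pi|/\delta))$ queries, for any horizon. With the default $\nu$, the same holds with $\log(|\Pi|\log(1/\Delta)/\delta)$ as the logarithmic factor.*

Call $\pi^*$ *nontrivial* if some $\pi\in\Pi$ agrees with it at one state and differs from it at another. This is the condition in Theorem 12 of HYWS, and it holds whenever $\mathfrak e\ge2$. Our lower bounds cover two cases, each with its own complexity parameter $H$.

- **Case A (every class).** $\Pi$ is arbitrary, $\pi^*\in\Pi$ is nontrivial, and $H=\mathfrak e\log(1/\delta)$.
- **Case B (worst-case class).** Integers $E\ge4$ and $N\ge E^2$ are given, $(\Pi,\pi^*)$ is the pair constructed in Section 4, and $H=E\log(N/\delta)$. This class depends only on $E$ and $N$. It has three actions, $|\Pi|\le N$, and $\mathfrak e\le E$. If $N\le2^E$, it also has $\mathfrak e(\Pi)\le E$.

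**Theorem 5** *Let $\delta\le1/32$ and $\Delta\le1/8$. In both cases there is a Massart environment with gap $\Delta$ and optimal policy $\pi^*$ in which every learner reliable under this Massart condition makes $\Omega(\min\{T,H/\Delta^2\})$ queries with probability at least $1/2$.*

Taking $N=2^E$ in Case B shows that order $\mathfrak e(\Pi)^2/\Delta^2$ queries can be necessary, whereas $\mathfrak e(\Pi)$ suffice without noise.

**The Mixed Margin Condition:** A *mixed optimal trajectory* is a trajectory of $P$ in which each action is either $\pi^*(s_t)$ or a fresh oracle response. The choice between the two may depend on the history. For $\alpha\in(0,1)$ write
$$\kappa=\frac\alpha{1-\alpha},\qquad\beta=\frac2{\kappa+2}=\frac{2-2\alpha}{2-\alpha}.$$

**Definition 6 (HYWS, Definition 10)** *A preferential environment satisfies the mixed margin condition with parameters $C\ge1$ and $\alpha\in(0,1)$ if the following holds for every mixed optimal trajectory, every $t\le T$, and every $\delta'\in(0,1)$. With probability at least $1-\delta'$,*
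$$\sum_{t'\le t}\mathbb 1[\gamma(s_{t'})\le\tau]\le C\tau^\kappa t+\log(1/\delta')\qquad\text{for all }\tau\in(0,1).$$

Our main result is the following pair of theorems, stated in terms of
$$R(H)=\min\left\{T,\;H^{\frac\alpha{2-\alpha}}(CT)^{\frac{2-2\alpha}{2-\alpha}}\right\}.$$

**Theorem 7** *There is a choice of $\nu$, depending only on $(C,\alpha,T,|\Pi|,\delta)$, such that for every $\pi^*\in\Pi$, under the mixed margin condition, with probability at least $1-\delta$, ReserveApprentice satisfies*
$$Q_T=O\Big(R\big(\mathfrak e\log(|\Pi|/\delta)\big)\Big).$$
*With the default $\nu$, the same holds with $\log(|\Pi|\log(T)/\delta)$ in place of $\log(|\Pi|/\delta)$.*

**Theorem 8** *Let $\delta\le1/32$, $C\ge1$, and $\alpha\in(0,1)$. In both Case A and Case B there is an environment with optimal policy $\pi^*$, satisfying the mixed margin condition with parameters $(C,\alpha)$, in which every learner reliable under this condition makes $\Omega(8^{-\kappa}R(H))$ queries with probability at least $1/2$. If $CT\ge8^{\kappa+2}H$, the bound is $\Omega(R(H))$.*

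Fix $\alpha$ and let $\delta\le1/32$. Over all classes with $\mathfrak e\le E$ and $|\Pi|\le N$, where $E\ge4$ and $N\ge E^2$, the worst-case optimal query complexity is therefore
$$\Theta\big(R(E\log(N/\delta))\big).$$
For each individual class and nontrivial $\pi^*$, the two theorems differ by a factor of $O((\log|\Pi|)^{\alpha/(2-\alpha)})$. They match up to a constant whenever $\delta\le1/|\Pi|$.

**Corollary 9** *Conjecture 18 of HYWS is false for every $\alpha\in(0,1)$, even with two actions.*

One may ask whether a better analysis of ReliableApprentice, the algorithm of HYWS, would give Theorem 7. It would not: for that algorithm the exponent of $\mathfrak e$ is at least $\alpha$. Its definition involves a sufficiently large constant $c$, which we take to be at least $4$.

**Proposition 10** *Let $\alpha\in(0,1)$, and let $K$ be an integer with $1\le K\le T^{1/(2-\alpha)}$. There are a two-action class with $\mathfrak e=K$ and $|\Pi|=K+1$, and an environment satisfying the mixed margin condition with parameters $(1,\alpha)$, in which ReliableApprentice makes at least $\lfloor K^\alpha T^\beta/6\rfloor$ queries with probability at least $1/2-\delta$.*

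For example, when $\alpha=2/3$ and $K=\lfloor T^{3/4}\rfloor$, ReliableApprentice makes $\Omega(T)$ queries, while ReserveApprentice makes $\tilde O(T^{7/8})$.

**Outline of the paper:** Section 3 proves Theorem 3. Section 4 treats Massart noise and develops the lower bound construction. Section 5 proves the results for the mixed margin condition. Section 6 lists what remains open.

## 3. Reliable Learning Under Preferential Noisy Oracles

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $x>0$ with probability at most $1/x$. We also need two short lemmas.

**Lemma 11** *Let $0<\lambda\le1/16$ and $v\in[0,1]$, and let $G$ be a random variable with $|G|\le5/4$. Then $1+v\lambda G>0$ and*
$$\mathbb E\left[\frac1{1+v\lambda G}\right]\le\exp\big(-v\lambda(\mathbb EG-2\lambda)\big).$$

**Proof** Put $z=v\lambda G$, so that $|z|\le5/64$. Then
$$\frac1{1+z}=1-z+\frac{z^2}{1+z}\le1-z+\frac{25}{16}\cdot\frac{64}{59}\,v^2\lambda^2\le1-z+2v\lambda^2 .$$
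Take expectations and use $1+x\le\exp(x)$. ∎

The next lemma restates Lemma 13 of HYWS. We include the argument for completeness.

**Lemma 12** *Let $k\ge1$ be an integer and let $x_1,\dots,x_n$ be states. Suppose that for each $i$, some $\pi_i\in\Pi$ differs from $\pi^*$ at $x_i$, and differs from $\pi^*$ at $x_{i'}$ for fewer than $k$ indices $i'<i$. Then $n\le k\mathfrak e$.*

**Proof** Select the largest remaining index $i$. Delete it, together with all $i'<i$ for which $\pi_i(x_{i'})\ne\pi^*(x_{i'})$. Repeat until no index remains. Each step deletes at most $k$ indices, so at least $n/k$ indices are selected. In increasing order, they give an eluder sequence centered at $\pi^*$. ∎

**Proof of Theorem 3** In each step we fix one ledger and write $\lambda=\lambda_j$. Expectations are conditional on the history up to and including the current state. This history determines whether a query is made, and also determines $A$, $M$, $B$, and $p$.

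*Step 1: the weights and the reserve stay positive.* Initially the weights are positive and $B=1$. Suppose both are positive at the start of a queried round. Since $s_t\in\mathrm{DIS}(V)$, the set $A$ is nonempty. Thus $M>0$ and $p\in(0,1]$. Since $|3\lambda-X(\pi)|\le5/4$, the new weights are positive by Lemma 11. Define
$$Y=\frac1M\sum_{\pi\in A}w(\pi)X(\pi)\in[-1,1],\qquad u=\frac{pM}B=\min\{1,M/B\},$$
using the weights before the update. Summing the update over $A$ shows that the new reserve is
$$B'=B+p\lambda M(Y-3\lambda)=B\big(1+u\lambda(Y-3\lambda)\big).\tag{1}$$
This is positive by Lemma 11. By induction, on every run and at all times,
$$0<B<2\qquad\text{and}\qquad0<w(\pi)<2\quad\text{for all }\pi\in\Pi.\tag{2}$$

*Step 2: reliability.* Fix a ledger $(\sigma,j)$ and consider
$$Z=\frac{\exp(\lambda^2\ell(\pi^*))}{|\Pi|\,w(\pi^*)} .$$
This process starts at $1$, and changes only on queried rounds with $\pi^*\in A$. On such a round,
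$$\mathbb EX(\pi^*)=P(\sigma(s_t)|s_t)-P(\pi^*(s_t)|s_t)\le0 .$$
Apply Lemma 11 with $v=p$ and $G=3\lambda-X(\pi^*)$. It shows that $1/w(\pi^*)$ is multiplied by a factor of expectation at most $\exp(-p\lambda^2)$. The numerator of $Z$ is multiplied by $\exp(p\lambda^2)$. Hence $Z$ is a supermartingale.

If $\ell(\pi^*)\ge k_j$, then (2) gives
$$Z\ge\frac{\exp(\lambda^2k_j)}{2|\Pi|}\ge\frac{3|\Pi|}{\delta\nu_j}.$$
By Ville's inequality, this ever happens with probability at most $\delta\nu_j/(3|\Pi|)$. A union bound over ledgers shows that $\pi^*$ stays in $V$ with probability at least $1-\delta/3$. On that event every unqueried action is optimal.

*Step 3: counting queries.* Fix a scale $j$ with $\nu_j>0$ and consider the ledger $(\pi^*,j)$. Divide the queried rounds into three types:

- *weak* rounds, with $\gamma(s_t)<6\lambda$;
- *limited* rounds, with $\gamma(s_t)\ge6\lambda$ and $p<1$;
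- *full* rounds, with $\gamma(s_t)\ge6\lambda$ and $p=1$.

Let $m$, $h$, and $f$ be the respective numbers of such rounds so far.

On a full round we have $s_t\in\mathrm{DIS}(V)$, so some $\pi\in V$ differs from $\pi^*$ at $s_t$. This policy has $\ell(\pi)<k_j$ at the start of the round. Each earlier full round on which it differed from $\pi^*$ added $1$ to $\ell(\pi)$. Lemma 12, applied to the states of the full rounds, gives
$$f\le\mathfrak e\,k_j.\tag{3}$$

To bound $h$, note that on any queried round, every $\pi\in A$ has $\mathbb EX(\pi)\ge\gamma(s_t)$. Thus $\mathbb EY\ge\gamma(s_t)$. By (1) and Lemma 11 with $v=u$ and $G=Y-3\lambda$,
$$\mathbb E[B/B']\le\exp\big(-u\lambda(\gamma(s_t)-5\lambda)\big).$$
On a weak round the right side is at most $\exp(5\lambda^2)$, since $\gamma(s_t)>0$ and $u\le1$. On a full round it is at most $1$. On a limited round we have $B<M$, so $u=1$ and the right side is at most $\exp(-\lambda^2)$. Therefore
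$$Z'=\frac{\exp(\lambda^2(h-5m))}B$$
is a nonnegative supermartingale starting at $1$.

With probability at least $1-\delta\nu_j/3$, the process $Z'$ stays below $3/(\delta\nu_j)$ forever. Since $B<2$, on this event we have, at all times,
$$h\le5m+\frac1{\lambda^2}\ln\frac6{\delta\nu_j}\le5m+k_j.\tag{4}$$
Combining (3) and (4) gives
$$Q_t=m+h+f\le6m+(\mathfrak e+1)k_j .$$
With probability at least $1-\delta/3$, this holds for all scales and all times at once.

Finally, take $j=j(\tau)$. Then $\tau/16\le\lambda_j<\tau/8$. The upper estimate gives $6\lambda_j<\tau$, so $m\le m_t(\tau)$. The lower estimate gives $k_j=O(\tau^{-2}\log(|\Pi|/(\delta\nu_j)))$. Together with Step 2, this proves the theorem. ∎

## 4. Massart Noise

**Proof of Theorem 4** Apply Theorem 3 with $\tau=\Delta$, so that $m_t(\tau)=0$. For the first claim, let $\nu$ be the point mass at $j(\Delta)$. For the second, the default choice has $1/\nu_{j(\Delta)}\le(2+\log(1/\Delta))^2$. ∎

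We prove the lower bounds in a form that also serves Section 5. For $\rho\in(0,1]$, call an environment *$(\Delta,\rho)$-sparse* if all gaps are at least $\Delta$, and the initial distribution and every transition distribution give probability at most $\rho/3$ to the states of gap less than $1$.

Our hard environments present a series of testing problems, arranged so that the earlier ones reveal nothing about the next.

**Definition 13** *A $(K_0,n_0,\Delta)$-series for $\pi^*$ consists of the following objects, for $i=1,\dots,K_0$.*

1. *A state $z_i$ and a finite nonempty set $U_i$ of states. All the sets $\{z_i\}$ and $U_i$ are pairwise disjoint.*
2. *A nonempty set $\Pi_i\subseteq\Pi$. Each of its members agrees with $\pi^*$ on $z_1,\dots,z_i$ and on $U_1,\dots,U_{i-1}$, and differs from $\pi^*$ everywhere on $U_i$.*
3. *For each $s\in U_i$, a response distribution $q(\cdot|s)$ favoring $\pi^*(s)$ by a gap of at least $\Delta$, and for each $\pi\in\Pi_i$, a response distribution $q_\pi(\cdot|s)$ favoring $\pi(s)$ by a gap of at least $\Delta$.*

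*Let $\mathcal L_i$ be the law of $n_0$ independent pairs $(s,a)$, with $s$ uniform on $U_i$ and $a\sim q(\cdot|s)$. Define $\mathcal L_{i,\pi}$ in the same way using $q_\pi$, and let $\bar{\mathcal L}_i$ be the average of $\mathcal L_{i,\pi}$ over $\pi\in\Pi_i$. We require that every $[0,1]$-valued function $\phi$ satisfy*
$$\mathbb E_{\bar{\mathcal L}_i}\phi\le\delta\quad\Longrightarrow\quad\mathbb E_{\mathcal L_i}\phi\le1/4.\tag{5}$$

**Lemma 14** *Let $\delta\le1/32$, and suppose a $(K_0,n_0,\Delta)$-series exists with $K_0,n_0\ge1$. For every $\rho\in(0,1]$ there is a $(\Delta,\rho)$-sparse environment with optimal policy $\pi^*$ in which every learner reliable for $(\Delta,\rho)$-sparse environments makes $\Omega(\min\{\rho T,K_0n_0\})$ queries with probability at least $1/2$.*

**Proof** Let $x=\rho T/384$. If $x<1$, it suffices to force one query. Start at a state $s$ where some $\pi\in\Pi$ differs from $\pi^*$, and use a noiseless oracle for $\pi^*$. The learner's first decision has the same distribution as with a noiseless oracle for $\pi$. Reliability for $\pi$ shows that it plays $\pi^*(s)$ unaided with probability at most $\delta$. Reliability for $\pi^*$ shows that it plays another action unaided with probability at most $\delta$. So it queries with probability at least $1-2\delta$.

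Now let $x\ge1$. Put $n=\min\{n_0,\lfloor x\rfloor\}$ and $K=\min\{K_0,\lfloor x/n\rfloor\}$. Then
$$\tfrac12\min\{x,K_0n_0\}\le Kn\le x.\tag{6}$$

*The environment.* Let $\mu_i$ put mass $1-\rho/3$ on $z_i$ and spread mass $\rho/3$ uniformly over $U_i$. The initial distribution is $\mu_1$, and transitions ignore the action.

- From $z_i$, with $i\le K$, the next state is drawn from $\mu_i$.
- From a state of $U_i$, with $i\le K$, toss a coin with success probability $1/(16n)$. Draw the next state from $\mu_{\min\{i+1,K\}}$ on success, and from $\mu_i$ otherwise.
- From any other state, draw the next state from $\mu_1$.

The first successful toss in $U_i$ *completes stage $i$*. The oracle uses $q$ on $U_1,\dots,U_K$, and returns $\pi^*(s)$ with certainty elsewhere. Call this environment $P$.

For $i\le K$ and $\pi\in\Pi_i$, let $P_\pi$ have the same initial distribution and transitions. Its oracle uses $q$ on $U_1,\dots,U_{i-1}$, uses $q_\pi$ on $U_i$, and returns $\pi(s)$ with certainty elsewhere. All these environments are $(\Delta,\rho)$-sparse, and the optimal policy of $P_\pi$ is $\pi$.

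*One stage.* Let $F_i$ be the event that, on one of the first $n$ visits to $U_i$ and within the horizon, the learner plays the action of $\pi^*$ without querying. Under $P_\pi$ this is an error, so $P_\pi(F_i)\le\delta$ for all $\pi\in\Pi_i$.

Draw in advance the states and potential responses for the first $n_0$ visits to $U_i$. Their law is $\mathcal L_i$ under $P$ and $\mathcal L_{i,\pi}$ under $P_\pi$. The remaining randomness relevant to $F_i$ consists of the learner's coins, the other transition randomness, and the responses on $z_1,\dots,z_i$ and $U_1,\dots,U_{i-1}$. It is independent of these pairs and has the same law in both environments. Hence the conditional probability of $F_i$ given the pairs is one function $\phi$, common to $P$ and all $P_\pi$ with $\pi\in\Pi_i$. By (5), $P(F_i)\le1/4$.

*All stages.* Work under $P$, with the state sequence continued beyond time $T$. Call stage $i$ *bad* if $F_i$ occurs, or if the stage is completed in fewer than $n$ visits to $U_i$. Each stage is bad with probability at most $1/4+1/16=5/16$. By Markov's inequality, with probability at least $2/3$, more than $K/16$ stages are not bad.

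Each stage takes $48n/\rho$ rounds in expectation. By (6), the $K$ stages together take at most $T/8$ rounds in expectation. So with probability at least $7/8$, all are completed by time $T$. Also, with probability at least $31/32$ the learner makes no unaided error.

Since $\frac13+\frac18+\frac1{32}<\frac12$, these three events occur together with probability at least $1/2$. In that case, in each stage that is not bad, the learner queries on all of the first $n$ visits to $U_i$. Thus $Q_T\ge Kn/16$, and (6) finishes the proof. ∎

**The class for Case B:** Put $K=\lceil E/2\rceil$ and $d=\lfloor\frac12\log_2N\rfloor$. The actions are $\{-1,0,1\}$. The states are $z_1,\dots,z_K$ and the elements of the blocks $U_i=\{i\}\times\mathbb F_2^d$ for $i\le K$. The class consists of $\pi^*\equiv0$ and, for each $i\le K$ and $v\in\mathbb F_2^d$, the policy
$$\pi_{i,v}(i,x)=(-1)^{\langle v,x\rangle},\qquad\pi_{i,v}=0\ \text{ outside }U_i .$$
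Its size is $1+K2^d\le E\sqrt N\le N$.

No $z_i$ can occur in an eluder sequence. If the center is zero on $U_i$, an eluder sequence contains at most one state of $U_i$, because a policy that is zero at one such state is zero at all of them. Taking one state from each block gives an eluder sequence centered at $\pi^*$, so $\mathfrak e=K\le E$.

Now let the center be $\pi_{i,v}$. After one state of $U_i$ has appeared, every later witness has the form $\pi_{i,v'}$, with $v+v'$ orthogonal to all vectors $x$ already seen in this block. Each further state of $U_i$ must therefore increase the span of those vectors. So the block contributes at most $d+1$ states, and $\mathfrak e(\Pi)\le K+d$. This is at most $E$ when $N\le2^E$.

**Lemma 15** *Let $\delta\le1/32$ and $\Delta\le1/8$. In both Case A and Case B there is a $(K_0,n_0,\Delta)$-series with $K_0,n_0\ge1$ and $K_0n_0=\Omega(H/\Delta^2)$.*

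**Proof** *Case A.* If $\mathfrak e\ge2$, take an eluder sequence $x_1,\dots,x_{\mathfrak e}$ centered at $\pi^*$, with witnesses $\pi_1,\dots,\pi_{\mathfrak e}$. Set
$$K_0=\lfloor\mathfrak e/2\rfloor,\qquad z_i=x_{2i-1},\qquad U_i=\{x_{2i}\},\qquad\Pi_i=\{\pi_{2i}\}.$$
If $\mathfrak e=1$, nontriviality supplies one such triple, and we set $K_0=1$.

For $s\in U_i$ and $\pi\in\Pi_i$, let $q(\cdot|s)$ give probability $(1+\Delta)/2$ to $\pi^*(s)$ and $(1-\Delta)/2$ to $\pi(s)$. Let $q_\pi(\cdot|s)$ exchange these probabilities. Then
$$\sum_a\frac{q(a|s)^2}{q_\pi(a|s)}=1+\frac{4\Delta^2}{1-\Delta^2}\le\exp(5\Delta^2),$$
where the sum is over those two actions. Take $n_0=\lfloor\ln(1/\delta)/(25\Delta^2)\rfloor\ge1$. If $\mathbb E_{\bar{\mathcal L}_i}\phi\le\delta$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathcal L_i}\phi\le\sqrt{\delta\exp(5\Delta^2n_0)}\le\delta^{2/5}\le1/4 .$$
This is (5).

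*Case B.* If $d<\max\{8,\log(1/\delta)\}$, then $H=O(K\log(1/\delta))$, and the series from Case A suffices. Otherwise $d\ge8$ and $H=O(Kd)$. Use the states $z_i$ and blocks $U_i$ of the class, with $K_0=K$ and $\Pi_i=\{\pi_{i,v}:v\in\mathbb F_2^d\}$. For $s\in U_i$ and $\pi\in\Pi_i$ define
$$q(0|s)=\frac{1+2\Delta}3,\qquad q(1|s)=q(-1|s)=\frac{1-\Delta}3,$$
$$q_\pi(0|s)=\frac{1+2\Delta}3,\qquad q_\pi(\pi(s)|s)=\frac{1+5\Delta}3,\qquad q_\pi(-\pi(s)|s)=\frac{1-7\Delta}3 .$$
Both distributions have gap $\Delta$. They give the same probability to action $0$, so only the pattern of signs can distinguish them.

The likelihood ratio of $q_{\pi_{i,v}}$ to $q$ at state $(i,x)$ and response $a$ is
$$L_v(x,a)=1+\frac{6\Delta}{1-\Delta}\,a\,(-1)^{\langle v,x\rangle}.$$
Under $q$, the response $a$ is independent of $x$, with $\mathbb Ea=0$ and $\mathbb Ea^2=2(1-\Delta)/3$. Since $x$ is uniform, orthogonality of characters gives
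$$\mathbb E[L_vL_{v'}]=1+\frac{24\Delta^2}{1-\Delta}\,\mathbb 1[v=v'].$$
Take $n_0=\lfloor d/(100\Delta^2)\rfloor\ge1$. Averaging over independent uniform $v,v'$, we obtain
$$\chi^2(\bar{\mathcal L}_i\,\|\,\mathcal L_i)=2^{-d}\left[\Big(1+\frac{24\Delta^2}{1-\Delta}\Big)^{n_0}-1\right]\le2^{-d}\exp(0.28\,d)\le2^{-d/2}\le\frac1{16}.$$
The total variation distance is therefore at most $\frac12\sqrt{\chi^2}\le1/8$. Since $\delta+1/8\le1/4$, condition (5) holds. ∎

**Proof of Theorem 5** Every $(\Delta,1)$-sparse environment satisfies the Massart condition with gap $\Delta$. Apply Lemmas 14 and 15 with $\rho=1$. ∎

## 5. The Mixed Margin Condition

The upper and lower bounds use the same critical gap. For $H\ge1$, put $\tau_H=(H/(CT))^{\beta/2}$. Then
$$CT\tau_H^\kappa=\frac H{\tau_H^2}=H^{1-\beta}(CT)^\beta,\qquad\text{so that}\qquad R(H)=\min\{T,H/\tau_H^2\}.\tag{7}$$

**Proof of Theorem 7** Consider a modified run that uses the algorithm's query rule and updates, but plays $\pi^*(s_t)$ on every unqueried round. Its trajectory is mixed optimal. If the modified run and the real run use the same randomness, they coincide as long as $\pi^*\in V$.

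Apply Definition 6 to the modified run with $t=T$ and $\delta'=\delta/3$, and apply Theorem 3 to the real run. With probability at least $1-\delta$, every $\tau\in(0,1)$ with $\nu_{j(\tau)}>0$ satisfies
$$Q_T\le6CT\tau^\kappa+6\log(3/\delta)+(\mathfrak e+1)k_{j(\tau)}=O\!\left(CT\tau^\kappa+\frac{\mathfrak e}{\tau^2}\log\frac{|\Pi|}{\delta\,\nu_{j(\tau)}}\right).\tag{8}$$

For the first claim, put $L=\log(|\Pi|/\delta)$ and let $\nu$ be uniform on
$$\{\,j(\tau_{rL}):r\in\{1,\dots,|\Pi|\},\ rL<CT\,\}.$$
If this set is empty, choose $\nu$ arbitrarily. Let $H=\mathfrak eL$. If $R(H)=T$, there is nothing to prove. Otherwise $H<CT$, so $\tau_H<1$ and $\nu_{j(\tau_H)}\ge1/|\Pi|$. By (7), the bound (8) at $\tau=\tau_H$ is $O(R(H))$.

For the default $\nu$, let $H=\mathfrak e\log(|\Pi|\log(T)/\delta)$, and again assume $R(H)<T$. Then $T^{-1/2}<\tau_H<1$ by (7). Hence $1/\nu_{j(\tau_H)}\le(2+\log T)^2$, and (8) at $\tau=\tau_H$ is again $O(R(H))$. ∎

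To verify Definition 6 for the hard environments, we use a simple tail bound.

**Lemma 16** *Suppose each round is marked with conditional probability at most $\rho/3$ given the past. For every $t$ and $\delta'\in(0,1)$, the number $J_t$ of marked rounds among the first $t$ satisfies*
$$\mathbb P\big(J_t>\rho t+\log(1/\delta')\big)\le\delta'/2 .$$

**Proof** We have $\mathbb E\,4^{J_t}\le(1+\rho)^t\le4^{\rho t}$. By Markov's inequality, the probability is at most $4^{-\log(1/\delta')}=\min\{\delta',1/2\}^2\le\delta'/2$. ∎

**Proof of Theorem 8** Put $\Delta=\min\{\tau_H,1/8\}$ and $\rho=\min\{1,C\Delta^\kappa\}$. We first check that every $(\Delta,\rho)$-sparse environment satisfies Definition 6. Mark the rounds whose state has gap less than $1$. For $\tau<\Delta$, no round has gap at most $\tau$. For $\tau\in[\Delta,1)$, every such round is marked, and $\rho\le C\tau^\kappa$. So a single application of Lemma 16 covers all $\tau$.

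A learner reliable under the mixed margin condition is therefore reliable for $(\Delta,\rho)$-sparse environments. Lemmas 14 and 15 give one such environment in which, with probability at least $1/2$,
$$Q_T=\Omega\big(\min\{\rho T,\;H/\Delta^2\}\big).$$

If $CT\ge8^{\kappa+2}H$, then $\Delta=\tau_H$, and the minimum equals $R(H)$ by (7). Otherwise $\Delta=1/8<\tau_H$. In that case $\rho T\ge8^{-\kappa}T$ and $H/\Delta^2\ge H/\tau_H^2$, so the minimum is at least $8^{-\kappa}R(H)$. ∎

**Proof of Corollary 9** Fix $C$, $\alpha$, and any $\delta\le1/32$, and let $T$ grow. Take $r=\lceil T^\beta\rceil$ states and the actions $\{0,1\}$. Let $\Pi$ consist of $\pi^*\equiv0$ and the $r$ indicator functions of single states. Then $\mathfrak e=r$ and $|\Pi|=r+1$, so the conjecture predicts $T^\beta\,\mathrm{polylog}(T)$ queries. Case A of Theorem 8 requires $\Omega(T^{\beta+\beta(1-\beta)})$ queries, with a constant depending on $\alpha$. This is larger by a power of $T$. ∎

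**Proof of Proposition 10** ReliableApprentice starts from $V=\Pi$ and queries exactly on $\mathrm{DIS}(V)$. We need only one further property of it. Put $\delta_t=\delta/(2(t+1)^2|\Pi|^2)$. With two actions, it removes $\pi$ at time $t$ only if some $\pi'\in\Pi$ leads $\pi$ by more than
$$c\sqrt{n\log(1/\delta_t)}$$
in the number of agreements with the oracle. Here $n$ is the number of queried rounds so far on which $\pi'$ and $\pi$ differ.

*The environment.* Take states $z,b,u_1,\dots,u_K$. Let $\pi^*\equiv0$, and let $\pi_i$ be the indicator of $\{b,u_i\}$ for $i\le K$. This class has $\mathfrak e=K$. Put $g=T^{-\beta/2}$ and $\Delta=K^{1-\alpha}g$. The assumption on $K$ gives $g\le\Delta\le1$, and we have
$$Tg^\kappa=g^{-2}=T^\beta,\qquad\Delta^\kappa=K^\alpha g^\kappa,\qquad\Delta^{\kappa+1}=Kg^{\kappa+1}.$$
States are drawn independently on each round. State $b$ has probability $g^\kappa/6$ and gap $g$. Each $u_i$ has probability $\Delta^\kappa/(6K)$ and gap $\Delta$. State $z$ has the remaining probability and gap $1$.

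Apply Lemma 16 to the visits to $b$, with $\rho=g^\kappa$, and to the visits to states other than $z$, with $\rho=\Delta^\kappa$. A union bound verifies Definition 6 with $C=1$.

*No policy is removed.* Draw a potential response on every round. For an ordered pair $(\pi',\pi)$ of distinct policies, the changes in the lead of $\pi'$ on successive rounds of disagreement are i.i.d. signs. Their mean is at most $0$ unless $\pi'=\pi^*$. For the pair $(\pi^*,\pi_i)$ the mean is
$$\frac{g^{\kappa+1}+\Delta^{\kappa+1}/K}{g^\kappa+\Delta^\kappa/K}\le2g .$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, for every pair and every $n$, the lead after $n$ disagreements exceeds its mean by at most $\sqrt{2n\log(1/\delta_n)}$.

On each round, $\pi^*$ and $\pi_i$ disagree with probability at most $g^\kappa/3$. By Lemma 16 with $\delta'=\delta/K$, with probability at least $1-\delta/2$, each of these $K$ pairs has at most $g^{-2}+\log(K/\delta)$ disagreements by time $T$. For these pairs, the number $n$ of disagreements by any time $t\le T$ then satisfies
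$$g^2n\le1+\log(K/\delta)\le\log(1/\delta_t).$$
Thus the mean $2gn$ or less is at most $2\sqrt{n\log(1/\delta_t)}$.

On both events, since $n\le t$, every lead at every time $t\le T$ is at most $(2+\sqrt2)\sqrt{n\log(1/\delta_t)}$. While $V=\Pi$, all rounds of disagreement are queried, so these are the leads the algorithm observes. Since $c\ge4$, it never removes a policy.

It therefore queries on every visit to $u_1,\dots,u_K$. The number of these visits is binomial with mean $T\Delta^\kappa/6=K^\alpha T^\beta/6$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, which completes the proof. ∎

## 6. Conclusions and Future Directions

Under the mixed margin condition, the optimal number of queries grows as a weighted geometric mean of the eluder dimension and the horizon. We have determined it up to a logarithmic factor for every nontrivial class. We have determined it up to a constant factor both for worst-case classes and, when $\delta$ is small, for every nontrivial class.

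Three questions remain. First, at constant $\delta$ our bounds do not say which individual classes require the factor involving $\log|\Pi|$. The construction that forces it uses three actions and the range $N\ge E^2$. Second, when the margin parameters are unknown, our bound adds $\log\log T$ to $\log(|\Pi|/\delta)$, and we have not determined the exact cost of this adaptation. Third, ReserveApprentice stores a weight for every pair of policies at each scale. It would be useful to obtain the same guarantee using only an optimization oracle for $\Pi$.

## References

F. Black and A. Perold. Theory of constant proportion portfolio insurance. *Journal of Economic Dynamics and Control*, 1992.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

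O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *JMLR*, 2012.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.

S. Hanneke, L. Yang, G. Wang, and Y. Song. Reliable active apprenticeship learning. *ALT*, PMLR 272:512–538, 2025.

J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

D. Lee, H. Gil, and S. Kang. The price of noise in online imitation learning. arXiv:2612.38141, 2026.

L. Li, M. Littman, and T. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

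D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.

C. Ye, W. Xiong, Q. Gu, and T. Zhang. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*, 2023.
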